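# Exact minimax constants for Gaussian location mixtures with unknown covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the minimax risks, with their leading constants, for mixtures of at most $k\ge2$ Gaussians in $\mathbb R^d$ with bounded means and an unknown common covariance whose spectrum lies in $[\lambda_-,\lambda_+]$. Earlier work gave their orders. Put
$$h_*=\sqrt{\lambda_+}\left[\binom{2k}{k}\,\frac dn\,\inf_{0<q<1}\frac{-q-\log(1-q)}{q^{2k}}\right]^{1/(4k)},$$
and let $d$ and $n/d$ tend to infinity at arbitrary speeds. For $1\le p<2k$ the minimax $W_p$ risk for the mixing law is asymptotic to $\|Q\|_p\,h_*$, where $Q$ has the $k$-point Gauss–Hermite law. The covariance risk is asymptotic to $h_*^2/2$ in operator norm and to $(\lambda_+^2d^2/n+h_*^4)^{1/2}$ in Frobenius norm. Every estimator with the optimal Frobenius order loses a factor two in operator norm. We also show that the known dependence on $d$ is caused by a single weight vector: away from it, the minimax $W_1$ rate improves to $(d/n)^{1/(4k-2)}+n^{-1/(4k)}$. The proofs reduce the whole mixture class to one shape and compare that shape with a spiked Gaussian tensor.

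## 1 Introduction

Schubr [1, Theorem 2.1] and Bui [2, Theorem 1] found the order of the minimax risk for Gaussian location mixtures with an unknown common covariance, answering a question of Doss, Wu, Yang and Zhou [3]. For $n\ge d$ the order is $(d/n)^{1/(4k)}$ for the mixing law in $W_1$ and $(d/n)^{1/(2k)}$ for the covariance in operator norm. Schubr also treats $W_p$ and the Frobenius norm. The one-dimensional rates are due to Wu and Yang [4], and Nguyen, Le, Rinaldo and Ho [5] obtain separation-dependent rates in fixed dimension. In these results the upper and lower bounds differ by unspecified factors that may depend on all the class parameters.

Section 2 closes that gap in high dimension, for both covariance losses and for every $W_p$ with $p<2k$. The class is the full class of [1], so atoms may collide, weights may vanish and the noise may be singular. The exact risks depend neither on the radius that bounds the means nor on the lower spectral bound. They also show that the moment estimators of [1, 2] are not asymptotically minimax in operator norm. We do not determine the constants for bounded $d$, or the transport constant for $p\ge2k$, where rare distant atoms contribute to the leading term.

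Section 3 gives a nonasymptotic consequence of the same analysis. If the weights stay away from those of the Gauss–Hermite rule, our estimator attains a better power of $d/n$, and that power is optimal.

## 2 Exact minimax risks under an unknown common covariance

We first show that a moment fit finds the span of the means with negligible error, unless the mixing law is close to a small Gauss–Hermite rule on a line. In that case one more direction must be found. The amplitude at which this becomes possible determines all three constants.

### 2.1 Model and results

Fix $k\ge2$, $R>0$ and $0\le\lambda_-<\lambda_+<\infty$. Let $\Theta_d$ consist of the pairs $(\mu,\Sigma)$ in which $\mu$ is a law with at most $k$ atoms in the centered ball of radius $R$ in $\mathbb R^d$, and $\lambda_-I\preceq\Sigma\preceq\lambda_+I$. The data $X_1,\dots,X_n$ are independent with law $\mu*N(0,\Sigma)$.

Let $Q$ have the $k$-point Gauss–Hermite law. This is the only law with at most $k$ atoms that matches the moments of $N(0,1)$ through degree $2k-1$. Its atoms $t_1<\dots<t_k$ are the zeros of the Hermite polynomial $\mathrm{He}_k$. Write $\|Q\|_p=(\mathbb E|Q|^p)^{1/p}$ and define
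$$\theta_k^2=\inf_{0<q<1}\frac{-q-\log(1-q)}{q^{2k}},\qquad \tau_k=\left[\binom{2k}{k}\theta_k^2\right]^{1/(4k)},\qquad h_*=\tau_k\sqrt{\lambda_+}\,(d/n)^{1/(4k)} .$$

**Theorem 2.1.** *Let $d\to\infty$ and $n/d\to\infty$. For each fixed $1\le p<2k$,*
$$\inf_{\widehat\mu}\sup_{\Theta_d}\mathbb EW_p(\widehat\mu,\mu)=(1+o(1))\,\|Q\|_p\,h_*,$$
$$\inf_{\widehat\Sigma}\sup_{\Theta_d}\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm op}=(1+o(1))\,h_*^2/2,$$
$$\inf_{\widehat\Sigma}\sup_{\Theta_d}\mathbb E\|\widehat\Sigma-\Sigma\|_F=(1+o(1))\,\big(\lambda_+^2d^2/n+h_*^4\big)^{1/2}.$$
*These hold whether or not randomized estimators are admitted.*

Numerically $\tau_2\approx1.362$ and $\tau_3\approx1.392$, and $\tau_k\to\sqrt2$. For two components the first two risks are about $1.362\sqrt{\lambda_+}(d/n)^{1/8}$ and $0.928\,\lambda_+(d/n)^{1/4}$. The condition $n/d\to\infty$ is necessary for consistency, by [1].

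**Theorem 2.2.** *In the same limit, every estimator with $\sup_{\Theta_d}\mathbb E\|\widehat\Sigma-\Sigma\|_F=o(\sqrt d\,h_*^2)$ satisfies*
$$\sup_{\Theta_d}\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm op}\ge(1-o(1))\,h_*^2 .$$
*This bound is attained by an estimator that is asymptotically minimax in Frobenius norm.*

The hypothesis holds for every estimator with the optimal Frobenius order. It also holds for the joint moment fits of [1, 2]. Their error is a matrix of operator norm $O(\sqrt{d/n})$ plus a matrix of bounded rank and norm $O(h_*^2)$, both in expectation.

We use several known ideas. Hiding a quadrature rule by lowering the noise variance comes from Wu and Yang [4] and, in an unknown direction, from Diakonikolas, Kane and Stewart [6]. It is the lower-bound family of [1, 2]. The number $\theta_k$ is the critical inverse temperature of the spherical $2k$-spin model [7] and the statistical threshold for a spiked tensor [8, 9]. Parallels between hidden non-Gaussian directions and spiked tensors are drawn in [10, 11]. We pass between the two models by Lindeberg replacement, as in [12] and the channel universality used in [9]. Fitting inside an estimated subspace is the method of [3], and He and Cheng [13] enlarge the subspace before fitting. We enlarge it by projection pursuit [14].

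The main new step is Proposition 2.7, which reduces the minimax problem over all of $\Theta_d$ to one shape. Rigidity of exactly matched scalar moments is classical [15]; see also [16]. We need a stable version that is uniform in the dimension and the weights.

### 2.2 Moment comparison and spiked tensors

By rescaling, assume from now on that $\lambda_+=1$. Write
$$N=2k,\qquad r=\sqrt{d/n},\qquad\rho=r^{1/N}.$$
For $U\sim\mu$ put $\Gamma=\operatorname{Cov}(U)$ and $S=\Gamma+\Sigma$. Constants never depend on $d$ or $n$.

The polynomial $\mathrm{He}_k^2-\mathrm{He}_N$ has degree below $N$ and Gaussian mean $k!$. Hence $\mathbb E\,\mathrm{He}_N(Q)=-k!$. The cumulants of $Q$ of orders $3,\dots,N-1$ vanish, and the one of order $N$ is $-k!$.

For $(\mu,\Sigma),(\widetilde\mu,\widetilde\Sigma)\in\Theta_d$, define the *discrepancy* $\delta$ as the largest absolute difference between their values of $\mathbb E(v^\top X)^j$, over $j\le N$ and unit $v$. It is bounded on $\Theta_d\times\Theta_d$.

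**Proposition 2.3** ([1, Sections 2.2, 2.3 and 2.5]). *Any two pairs in $\Theta_d$ satisfy*
$$W_N(\mu,\widetilde\mu)\le C\delta^{1/N},\qquad\|\Gamma-\widetilde\Gamma\|_{\rm op}\le C\delta^{1/k}.$$
*There is a $\Theta_d$-valued estimator based on $m$ observations, the moment fit, whose discrepancy from the truth satisfies $\mathbb E\delta\le C\sqrt{d/m}$.*

Let $G$ be an order-$N$ tensor on $\mathbb R^d$ with independent standard normal entries, and let $\pi$ be the uniform law on the unit sphere. For unit vectors $u,v$ set
$$H(v)=\langle G,v^{\otimes N}\rangle,\qquad T_\theta(v)=\theta(u^\top v)^N+H(v)/\sqrt d .$$

For $\theta\ge\theta_k$, the function $F_\theta(q)=\theta^2q^N+q+\log(1-q)$ is nonnegative somewhere in $(0,1)$. Its derivative has the sign of $N\theta^2q^{N-2}(1-q)-1$. The equation
$$N\theta^2q^{N-2}(1-q)=1\tag{1}$$
therefore has two roots in $(0,1)$. The larger root $q_\theta$ maximizes $F_\theta$, exceeds $(N-2)/(N-1)$, and is smooth and strictly increasing in $\theta$.

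**Proposition 2.4.** *As $d\to\infty$:*

*(a) (Talagrand [7]) If $0<\theta<\theta_k$, then $d^{-1}\mathbb E\log\int e^{\theta\sqrt dH}d\pi\to\theta^2/2$.*

*(b) (Jagannath, Lopatto and Miolane [8]) If $\theta>\theta_k$, then $\max_{\|v\|=1}T_\theta(v)$ converges in probability to*
$$\Phi(\theta)=\sqrt N\,\frac{1+\theta^2q_\theta^{N-1}}{(1+N\theta^2q_\theta^{N-1})^{1/2}}=\theta q_\theta^k+\sqrt{N(1-q_\theta)} .$$

Gaussian concentration upgrades (b) to convergence in $L^1$. By (1), $\Phi'(\theta)=q_\theta^k$. We need two further consequences. The first is
$$q_\theta>\tfrac34,\qquad(\theta/\theta_k)^{4/N}q_\theta(1-q_\theta)<\tfrac3{16}\qquad(\theta>\theta_k).\tag{2}$$
By (1), $\theta^{4/N}q_\theta(1-q_\theta)$ is proportional to $q_\theta^{4/N-1}(1-q_\theta)^{1-2/N}$, which is strictly decreasing. So it suffices to check $q_{\theta_k}>3/4$. For $N\ge6$ this follows from $q_\theta>(N-2)/(N-1)$. For $N=4$, the identity $F_{\theta_k}(q_{\theta_k})=0$ makes $q_{\theta_k}$ a zero of $q^2/[4(1-q)]+q+\log(1-q)$. This function increases on $(2/3,1)$ and equals $21/16-\log4<0$ at $3/4$.

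The second consequence is
$$\mathbb E\log\int\exp\{\theta d\,T_\theta(v)-\theta^2d/2\}\,\pi(dv)=o(d)\qquad(0<\theta<\theta_k).\tag{3}$$
It follows from (a) by a standard planting argument; compare [17]. The integral is the likelihood ratio $\Lambda$ of the tensor $\theta\sqrt d\,u^{\otimes N}+G$, with $u\sim\pi$, against pure noise. The left side of (3) is thus nonnegative, and it does not depend on $u$. Also $\log\Lambda$ is $\theta\sqrt d$-Lipschitz in the tensor.

Suppose the left side exceeds $2cd$ along a subsequence. Then $\{\log\Lambda<cd\}$ has spiked probability at most $e^{-c'd}$. Under pure noise this gives $\mathbb P(\Lambda\ge e^{-c'd/2})\le e^{-cd}+e^{-c'd/2}$. But (a) and concentration give $\log\Lambda=o_P(d)$ under pure noise, a contradiction.

**Lemma 2.5.** *Let $\xi_1,\dots,\xi_m$ and $\zeta_1,\dots,\zeta_m$ be independent copies of measurable processes $\xi$ and $\zeta$. Suppose each variable $y=\xi(v)$ or $y=\zeta(v)$ has $\|y\|_8\le\epsilon\le1$ and $\mathbb Ee^{8|y|}\le K$. Suppose the means and mixed second moments of the two processes differ by at most $a$. Then for every finite nonzero measure $\nu$ on the index set,*
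$$\Big|\mathbb E\log\int e^{\sum_i\xi_i}d\nu-\mathbb E\log\int e^{\sum_i\zeta_i}d\nu\Big|\le m(2a+C_K\epsilon^3).$$

*Proof.* Exchange the summands one at a time, conditioning on the others. Each step compares $\mathbb E\log\langle e^\xi\rangle$ with $\mathbb E\log\langle e^\zeta\rangle$, where $\langle\cdot\rangle$ is the average under a fixed probability measure. Put $\bar\xi=\xi-\langle\xi\rangle$. Since $\langle e^{\bar\xi}\rangle\ge1$, Taylor's theorem for the exponential and the logarithm gives
$$\big|\log\langle e^\xi\rangle-\langle\xi\rangle-\tfrac12\langle\bar\xi^2\rangle\big|\le\langle|\bar\xi|^3e^{|\bar\xi|}\rangle+\langle\bar\xi^4e^{2|\bar\xi|}\rangle .$$
By Jensen and Cauchy–Schwarz the right side has mean at most $C_K\epsilon^3$. The same holds for $\zeta$. The mean of $\langle\xi\rangle+\frac12\langle\bar\xi^2\rangle$ changes by at most $2a$ when $\zeta$ replaces $\xi$. □

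### 2.3 Rigidity of the Gauss–Hermite law

Take two pairs in $\Theta_d$ with discrepancy $\delta$. Let $v$ be a unit vector orthogonal to every atom of $\widetilde\mu$, and let $w$ be any unit vector. With $\bar U=U-\mathbb EU$, put
$$Y=v^\top\bar U,\qquad V=w^\top\bar U,\qquad\sigma^2=\mathbb EY^2,\qquad c=\mathbb EYV .$$
Define monic polynomials $P_i$ by $e^{sy-\sigma^2s^2/2}=\sum_iP_i(y)s^i/i!$, so that $P_i(y)=\sigma^i\mathrm{He}_i(y/\sigma)$ when $\sigma>0$. Let $A$ be a monic polynomial of degree $k$ whose roots are the values of $Y$, repeated if necessary. Expand it as $A=\sum_{j\le k}a_jP_j$. The $a_j$ are bounded and $a_k=1$.

**Lemma 2.6.** *(a) If $g$ is a polynomial with bounded coefficients and $i+\deg g\le N$, then*
$$\mathbb E\,P_i(Y)g(V)=c^i\,\mathbb Eg^{(i)}(V)+O(\delta).\tag{4}$$

*(b) $|a_jc^j|\le C\delta$ for $0\le j\le k$.*

*(c) Along any sequence with $\sigma>0$ and $\delta/\sigma^{N-1}\to0$, the variable $Y/\sigma$ eventually has exactly $k$ atoms. Their positions and weights converge to those of $Q$.*

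*Proof.* Cumulants are polynomials in moments. By polarization, the cumulant tensors of order at most $N$ of the two observation laws differ by $O(\delta)$ on unit vectors. From order three on, these are the cumulant tensors of $\mu$ and $\widetilde\mu$. Those of $\widetilde\mu$ vanish when one argument is $v$. So every joint cumulant of $(Y,V)$ of order $3,\dots,N$ that involves $Y$ is $O(\delta)$.

It follows that the Taylor coefficients of $e^{-\sigma^2s^2/2}\,\mathbb Ee^{sY+tV}$ and $e^{cst}\,\mathbb Ee^{tV}$ differ by $O(\delta)$ through total degree $N$. The coefficient of $s^it^j$ gives (4) for $g(x)=x^j$.

For (b), define $g_j$ by $e^{tx}/\mathbb Ee^{tV}=\sum_jg_j(x)t^j/j!$. Then $g_j$ has degree $j$ and bounded coefficients, and $\mathbb Eg_j^{(i)}(V)=j!\,\mathbf 1_{\{i=j\}}$. Since $A(Y)=0$, (4) gives $0=\mathbb EA(Y)g_j(V)=j!\,a_jc^j+O(\delta)$.

For (c), take $w=v$, so that $c=\sigma^2$. For $j<k$, part (b) gives $|a_j|\sigma^{j-k}\le C\delta\sigma^{-k-j}\to0$. Thus $\sigma^{-k}A(\sigma y)\to\mathrm{He}_k(y)$ coefficientwise, and $Y/\sigma$ is bounded. By (4) with $g=1$, $\mathbb E\,\mathrm{He}_i(Y/\sigma)\to0$ for $1\le i<N$. Every limit law has at most $k$ atoms and the first $N-1$ Gaussian moments, so it is the law of $Q$. As $Q$ has $k$ atoms, the convergence holds atom by atom. □

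**Proposition 2.7.** *Consider a sequence with $\rho\to0$, $\delta=O(\rho^N)$ and $\|\Gamma v\|\ge c_0\rho^2$, for a fixed $c_0>0$. Along a subsequence there are a constant $\tau\in(0,\infty)$ and unit vectors $u$ such that $\mu$ has the $k$ atoms*
$$\mathbb EU+\tau\rho\,t_l\,u+o(\rho),\qquad1\le l\le k,\tag{5}$$
*with weights converging to those of $Q$. The errors are in Euclidean norm.*

*Proof.* Lemma 2.6(b) with $j=k$ gives $|c|\le C\rho^2$ for every $w$. In particular $\sigma\le C\rho$. Choose $w=\Gamma v/\|\Gamma v\|$, so that $c=\|\Gamma v\|\asymp\rho^2$. Part (b) now gives $|a_j|\le C\rho^{2(k-j)}$. The coefficient of $y^l$ in $A$ is therefore $O(\rho^{k-l})$, and all roots of $A$ are $O(\rho)$. That is, $|Y|\le C\rho$.

Next we bound $\sigma$ from below. Let $V$ take $m$ distinct values, where $2\le m\le k$. Let $p_0,\dots,p_m$ be its monic orthogonal polynomials, with $p_m$ vanishing at those values. Their roots lie in $[-2R,2R]$, so their coefficients are bounded. Put $e_j=\mathbb Ep_j(V)^2$. Orthogonality gives $\mathbb E(p_jp_{j-1})'(V)=je_{j-1}$. Apply (4) with $i=1$ and $g=p_jp_{j-1}$, and use $|Y|\le C\rho$:
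$$c\,j\,e_{j-1}\le C\rho\sqrt{e_je_{j-1}}+C\rho^N,\qquad1\le j\le m.$$
Hence $e_{j-1}\le C\rho^{-2}e_j+C\rho^{2k-2}$. Downward induction from $e_m=0$ gives $e_j\le C\rho^{2j}$. Since $c\le\sigma\sqrt{e_1}$, we conclude that $\sigma\asymp\rho$. Lemma 2.6(c) therefore applies.

Finally put $z=\Gamma v/\sigma$, so that $\|z\|\asymp\rho$. Apply (4) with $g(x)=x$ and all unit $w$ to obtain
$$\mathbb E\big[\mathrm{He}_i(Y/\sigma)\,\bar U\big]=z\,\mathbf 1_{\{i=1\}}+o(\rho),\qquad0\le i\le k-1 .$$
This is a $k\times k$ linear system for the atoms of $\bar U$. Its matrix converges to $[\mathbb P(Q=t_l)\mathrm{He}_i(t_l)]_{i,l}$, which is invertible and maps $(t_l)_l$ to $(\mathbf 1_{\{i=1\}})_i$. So the atoms are $t_lz+o(\rho)$. Take $u=z/\|z\|$ and a subsequence on which $\|z\|/\rho$ converges. □

### 2.4 Searching for the missed direction

Fix $0<\alpha<1/3$. Split the sample into three blocks. The first and third have $\lfloor\alpha n\rfloor$ observations each, and the second has the remaining $m$. Put
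$$\tau_\alpha=(1-2\alpha)^{-1/(2N)}\tau_k,\qquad h_\alpha=\tau_\alpha\rho,\qquad L=\log(e/r),\qquad\psi(x)=-\frac{\mathrm{He}_N(x)}{\sqrt{N!}}\mathbf 1_{\{|x|\le L\}} .$$
Let $\mathcal N$ be a $1/L$-net of the sphere with at most $(3L)^d$ points.

1. On the first block compute the moment fit $(\widetilde\mu,\widetilde\Sigma)$, called the pilot. Let $\widetilde a$ and $\widetilde S$ be the mean and covariance of its observation law, and put $s=\max(1,\|\widetilde S\|_{\rm op})$.
2. On the second block form $Z_i=(X_i-\widetilde a+\varepsilon_i)/\sqrt s$, with independent $\varepsilon_i\sim N(0,sI-\widetilde S)$. Let $\widehat u$ maximize $\widehat T(v)=(md)^{-1/2}\sum_i\psi(v^\top Z_i)$ over $\mathcal N$.
3. Let $\Pi$ project onto the span of $\widehat u$ and the atoms of $\widetilde\mu$. Apply the moment fit to the projected third block, within the range of $\Pi$. Call the fitted mixing law $\widehat\mu$ and its covariance $\widehat\Gamma$.

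Let $\widehat S$ be the sample covariance of all $n$ observations. The covariance estimators are $\widehat\Sigma_F=\widehat S-\widehat\Gamma$ and $\widehat\Sigma_{\rm op}=\widehat S-\widehat\Gamma_{\rm op}$, where
$$\widehat\Gamma_{\rm op}=\begin{cases}\frac12h_\alpha^2I,&\|\widehat\Gamma\|_{\rm op}\le\frac34h_\alpha^2,\\[2pt]\widehat\Gamma+\frac18h_\alpha^2(I-\Pi),&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma 2.8.** *Condition on a sequence of pilots with $\delta=O(r)$. Suppose the conclusion of Proposition 2.7 holds with $\tau>\tau_\alpha$, and put $\theta=\theta_k(\tau/\tau_\alpha)^N$. Then $\mathbb P\{(u^\top\widehat u)^2\le q'\}\to0$ for every $0<q'<q_\theta$.*

*Proof.* We have $s\to1$, $\|\mathbb EZ\|=O(r)$ and $\|\operatorname{Cov}Z-I\|_{\rm op}=O(r)$. Let $\kappa_j$ be the $j$th cumulant of $v^\top Z$ minus that of $N(0,1)$. By (5), uniformly in unit $v$,
$$\kappa_j=o(\rho^j)\quad(j<N),\qquad\kappa_N=-k!\,\tau^Nr\,(u^\top v)^N+o(r).$$
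Now $\mathbb E\,\mathrm{He}_N(v^\top Z)/N!$ is the coefficient of $t^N$ in $\exp(\sum_j\kappa_jt^j/j!)$. Hence $\mathbb E\,\mathrm{He}_N(v^\top Z)=\kappa_N+o(r)$.

The joint moments of $(v^\top Z,w^\top Z)$ through order $2N$ are within $O(\rho)$ of their values for a standard normal $Z$. These projections are uniformly sub-Gaussian, so the truncation in $\psi$ changes first and second moments by $O(e^{-cL^2})=o(r)$. Thus, uniformly in unit $v,w$,
$$\mathbb E\widehat T(v)=\theta(u^\top v)^N+o(1),\qquad\operatorname{Cov}\big(\psi(v^\top Z),\psi(w^\top Z)\big)=(v^\top w)^N+O(\rho).$$

We claim that for any deterministic functions $b$ on $\mathcal N$,
$$\mathbb E\max_{\mathcal N}(\widehat T+b)-\mathbb E\max_{\mathcal N}(T_\theta+b)\to0 .\tag{7}$$
Replacing the mean of $\widehat T(v)$ by $\theta(u^\top v)^N$ costs $o(1)$. Replacing each maximum by $(dL)^{-1}\log\sum_{\mathcal N}\exp(dL\,\cdot)$ costs at most $\log(3L)/L$. Absorb the deterministic terms into the measure $\nu$ of Lemma 2.5, and take
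$$\xi(v)=L\sqrt{d/m}\,\big[\psi(v^\top Z)-\mathbb E\psi(v^\top Z)\big],\qquad\zeta(v)=L\sqrt{d/m}\,H(v).$$
Here $\epsilon=O(Lr)$, $a=O(L^2r^2\rho)$ and $|\xi|\le CL^{N+1}r\to0$. After division by $dL$, the error in that lemma is $O(L\rho+L^2r)=o(1)$. This proves (7).

Choose $\theta'\in(\theta_k,\theta)$ with $q_{\theta'}>q'$. Since $\Phi'(\theta)=q_\theta^k$,
$$\Delta=\Phi(\theta)-\Phi(\theta')-(\theta-\theta')(q')^k>0 .$$
On $\mathcal B=\{v:(u^\top v)^2\le q'\}$ we have $T_\theta+\Delta\le T_{\theta'}+\Phi(\theta)-\Phi(\theta')$. Proposition 2.4(b) then gives
$$\mathbb E\max_{\mathcal N}(T_\theta+\Delta\mathbf 1_{\mathcal B})\le\Phi(\theta)+o(1).$$
By polarization, the Lipschitz constant of the form $T_\theta$ on the sphere is at most $C\max|T_\theta|$, which has bounded mean. So $\mathbb E\max_{\mathcal N}T_\theta\to\Phi(\theta)$. Two applications of (7) now give
$$\Delta\,\mathbb P(\widehat u\in\mathcal B)\le\mathbb E\max_{\mathcal N}(\widehat T+\Delta\mathbf 1_{\mathcal B})-\mathbb E\max_{\mathcal N}\widehat T\le o(1).\qquad\square$$

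### 2.5 Upper bounds

Given $\Pi$, the projected third block follows the model in dimension at most $k+1$. By Proposition 2.3,
$$\mathbb EW_N(\widehat\mu,\Pi_\#\mu)^N+\mathbb E\|\widehat\Gamma-\Pi\Gamma\Pi\|_{\rm op}^k\le Cn^{-1/2}.\tag{8}$$
This is $o(\rho^N)$ because $d\to\infty$.

Let $\delta$ be the discrepancy of the pilot, so that $\mathbb E\delta\le Cr$. Put $D=\Gamma-\Pi\Gamma\Pi$, a matrix of rank at most $2k$. The range of $\Pi$ carries $\widetilde\mu$, so
$$(\mathbb E\|U-\Pi U\|^N)^{1/N}\le C\delta^{1/N},\qquad\|(I-\Pi)\mathbb EU\|\le\delta,\qquad\|D\|_{\rm op}\le C\delta^{1/k},\tag{9}$$
where the expectations are over $U$ alone.

Define the normalized losses
$$\ell_1=\frac{W_p(\widehat\mu,\mu)}{\|Q\|_ph_\alpha},\qquad\ell_2=\frac{2\|\widehat\Gamma_{\rm op}-\Gamma\|_{\rm op}}{h_\alpha^2},\qquad\ell_3=\frac{\|\widehat\Gamma-\Gamma\|_F}{h_\alpha^2}.$$
We show that $\ell_i\le1+o_P(1)$ uniformly over $\Theta_d$. By Markov's inequality it suffices to treat an arbitrary deterministic sequence of true pairs and pilots with $\delta=O(r)$, and we may pass to subsequences. Let $\Pi_0$ project onto the span of the atoms of $\widetilde\mu$.

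*Case 1: $\|\Gamma(I-\Pi_0)\|_{\rm op}=o(\rho^2)$.* The same bound holds with $\Pi$ in place of $\Pi_0$. Hence $\|D\|_F=o(\rho^2)$ and $\mathbb E\|U-\Pi U\|^2=o(\rho^2)$. Since $p<N$, interpolation with (9) gives $W_p(\mu,\Pi_\#\mu)=o(\rho)$. By (8), $\ell_1$ and $\ell_3$ are $o_P(1)$.

In the first branch of (6), $0\preceq\Gamma\preceq(1+o_P(1))h_\alpha^2I$, which gives $\ell_2\le1+o_P(1)$. In the second branch, $\ell_2\le1/4+o_P(1)$.

*Case 2: $\|\Gamma(I-\Pi_0)\|_{\rm op}\ge c_0\rho^2$.* Proposition 2.7 applies, and $\Gamma=\tau^2\rho^2uu^\top+o(\rho^2)$. Put
$$x=(\tau/\tau_\alpha)^2\|\Pi u\|^2,\qquad y=(\tau/\tau_\alpha)^2\|u-\Pi u\|^2 .$$
If $\tau\le\tau_\alpha$, then $x+y\le1$. If $\tau>\tau_\alpha$, take $\theta$ as in Lemma 2.8. By (2) there is $q'\in(3/4,q_\theta)$ with $(\tau/\tau_\alpha)^4q'(1-q')\le3/16$. The lemma gives $\|\Pi u\|^2>q'$ with probability tending to one, and on that event
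$$x>q'>\tfrac34,\qquad xy\le\tfrac3{16},\qquad y\le\tfrac14 .\tag{10}$$
By (5), (8) and (9),
$$\ell_1\le\sqrt y+o_P(1),\qquad\ell_3=\sqrt{2xy+y^2}+o_P(1).$$
Both leading terms are at most one, whether $x+y\le1$ or (10) holds.

For $\ell_2$, note that $\|\widehat\Gamma\|_{\rm op}/h_\alpha^2=x+o_P(1)$. If $\tau>\tau_\alpha$, the first branch of (6) has vanishing probability. If $\tau\le\tau_\alpha$, it gives $\ell_2\le1+o(1)$ as in Case 1.

In the second branch $x\ge3/4-o_P(1)$. So the last two inequalities in (10) hold up to $o_P(1)$ also when $x+y\le1$. In an orthonormal basis adapted to $\Pi u$ and $u-\Pi u$, the matrix $(\Gamma-\widehat\Gamma_{\rm op})/h_\alpha^2$ consists, up to $o_P(1)$, of diagonal entries $0$ or $-1/8$ and the block
$$\begin{pmatrix}0&\sqrt{xy}\\\sqrt{xy}&y-\frac18\end{pmatrix}.$$
The norm of this block is at most $\frac1{16}+\big(\frac1{256}+\frac3{16}\big)^{1/2}+o_P(1)=\frac12+o_P(1)$. This completes Case 2.

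By (8) and (9), the variables $\ell_1^N$, $\ell_2^k$ and $\ell_3^k$ have bounded means. Uniform integrability therefore gives, uniformly over $\Theta_d$,
$$\mathbb E\ell_1^p\le1+o(1),\qquad\mathbb E(\ell_2-1)_++\mathbb E(\ell_3-1)_+\to0.$$

The usual sub-Gaussian covariance bound gives $\mathbb E\|\widehat S-S\|_{\rm op}\le Cr=o(\rho^2)$. So the operator risk of $\widehat\Sigma_{\rm op}$ is at most $(1+o(1))h_\alpha^2/2$.

The empirical raw second moment has mean squared Frobenius error at most $\mathbb E\|X\|^4/n\le(1+o(1))d^2/n$. Centering adds a term of root mean square $O(r)=o(d/\sqrt n)$. Since $\widehat\Gamma-\Gamma$ has rank at most $2k$, expanding the square gives
$$\|\widehat\Sigma_F-\Sigma\|_F\le\big(\|\widehat S-S\|_F^2+h_\alpha^4\big)^{1/2}+h_\alpha^2(\ell_3-1)_++C\big(\|\widehat S-S\|_{\rm op}\,h_\alpha^2\ell_3\big)^{1/2}.$$
The last two terms have mean $o(\rho^2)$. By Jensen's inequality the Frobenius risk is at most $(1+o(1))(d^2/n+h_\alpha^4)^{1/2}$.

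Letting $\alpha\to0$ sufficiently slowly proves the upper bounds in Theorem 2.1. The added noise can be removed by averaging the estimators over it, because the norms and $W_p^p$ are convex. The operator risk of $\widehat\Sigma_F$ is at most $Cr+h_\alpha^2\mathbb E\ell_3$, which gives the attainment claim in Theorem 2.2.

### 2.6 Quadrature lower bounds at the critical amplitude

Fix $0<\tau<\tau_k$ and put $h=\tau\rho$. Draw $u\sim\pi$ and use the pair
$$\mu_u=\mathcal L(hQu),\qquad\Sigma_u=I-h^2uu^\top,$$
which eventually lies in $\Theta_d$. Denote its observation law by $\mathsf P_u$.

Let $\mathcal F_0$ be generated by the sample and by auxiliary randomness independent of $u$ and the sample. Let $J$ be any function of $u$ and these variables that has $e^{o(d)}$ possible values, and put $\mathcal F=\sigma(\mathcal F_0,J)$. We need a nonconstant $J$ only in Section 2.8.

**Proposition 2.9.** *If $u'$ is a conditionally independent copy of $u$ given $\mathcal F$, then $u^\top u'\to0$ in probability. Consequently, for $j=1,2$ and any $\mathcal F$-measurable order-$j$ tensors $M$ with $\|M\|_F\le1$,*
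$$\mathbb E\langle M,u^{\otimes j}\rangle^2\to0.\tag{11}$$

*Proof.* Let $\gamma$ be standard Gaussian measure. The density of $\mathsf P_u$ relative to $\gamma$ is $1+f_u$, where $f_u(x)=f(u^\top x)$ and
$$1+f(z)=\frac{1}{\sqrt{1-h^2}}\,\mathbb E\exp\frac{2hzQ-h^2(z^2+Q^2)}{2(1-h^2)}=\sum_{j\ge0}\frac{h^j\,\mathbb E\,\mathrm{He}_j(Q)}{j!}\,\mathrm{He}_j(z)$$
by Mehler's formula. For $h\le1/2$, Jensen's inequality and completion of the square give
$$e^{-h^2(1+z^2)}\le1+f(z)\le C.\tag{12}$$

Parseval's identity at $h=1/2$ gives $|\mathbb E\,\mathrm{He}_j(Q)|\le C2^j\sqrt{j!}$. Hypercontractivity gives $\|\mathrm{He}_j\|_{L^b(\gamma)}\le(b-1)^{j/2}\sqrt{j!}$ for $b\ge2$. Put $\epsilon=\binom{2k}{k}^{-1/2}h^N$. In every fixed $L^b(\gamma)$ we then have
$$f=-\epsilon\,\mathrm{He}_N/\sqrt{N!}+o(\epsilon),\qquad\log(1+f)=f-f^2/2+O(\epsilon^3).\tag{13}$$
The second expansion uses (12) and the remainder bound $|f|^3/\min(1,1+f)$.

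Fix $u$, let $X\sim\mathsf P_u$, and set $\xi(v)=\log(1+f_v(X))$. By (12) and (13), $\|\xi(v)\|_8\le C\epsilon$ and $\mathbb Ee^{8|\xi(v)|}\le C$. Moreover, uniformly in unit $v,w$,
$$\mathbb E\xi(v)=\epsilon^2\big[(u^\top v)^N-\tfrac12\big]+o(\epsilon^2),\qquad\mathbb E\xi(v)\xi(w)=\epsilon^2(v^\top w)^N+o(\epsilon^2).$$

We have $n\epsilon^2=\theta_0^2d$, where $\theta_0=\theta_k(\tau/\tau_k)^N<\theta_k$. Choose $\theta\in(\theta_0,\theta_k)$ and extend the sample to $n'=\lfloor n\theta^2/\theta_0^2\rfloor$ observations. Put $\epsilon'=\theta\sqrt{d/n'}=(1+o(1))\epsilon$. Apply Lemma 2.5 with $\nu=\pi$ and
$$\zeta(v)=\epsilon'H(v)+\epsilon'^2\big[(u^\top v)^N-\tfrac12\big].$$
Together with (3), it gives
$$\mathrm{KL}\Big(\int\mathsf P_v^{\otimes n'}\pi(dv)\,\Big\|\,\gamma^{\otimes n'}\Big)=\mathbb E\log\int e^{\sum_{i\le n'}\xi_i}d\pi=o(d).$$

Let $X'$ denote the $n'-n$ additional observations. By the chain rule, the law of $X'$ given $\mathcal F_0$ has expected divergence $o(d)$ from the Gaussian product measure. Conditioning also on $J$ adds the mutual information $I(J;X'\mid\mathcal F_0)$, which is at most the entropy of $J$ and hence $o(d)$.

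Given $\mathcal F$, each additional observation has density $1+\bar f$, where $\bar f=\mathbb E[f_u\mid\mathcal F]$. Divergence from a product measure is at least the sum of the marginal divergences. Since $n'-n\asymp n$,
$$\mathbb E\int(1+\bar f)\log(1+\bar f)\,d\gamma=o(d/n)=o(\epsilon^2).$$
Now use $(1+z)\log(1+z)\ge z+z^2/2-z^3/6$, together with $\int\bar f\,d\gamma=0$ and $\|\bar f\|_3\le C\epsilon$. This yields $\mathbb E\|\bar f\|_2^2=o(\epsilon^2)$. On the other hand, (13) gives
$$\mathbb E\|\bar f\|_2^2=\mathbb E\int f_uf_{u'}\,d\gamma=\epsilon^2\,\mathbb E(u^\top u')^N+o(\epsilon^2).$$
This proves the first claim. For (11), condition on $\mathcal F$:
$$\mathbb E\langle M,u^{\otimes j}\rangle^2\le\mathbb E\big\|\mathbb E[u^{\otimes2j}\mid\mathcal F]\big\|_F\le\big(\mathbb E(u^\top u')^{2j}\big)^{1/2}.\qquad\square$$

For the transport lower bound, take any estimator $\widehat\mu$ and fix $0<\eta<1$. Let $\mathcal C=\{x:|u^\top x|>\eta\|x\|\}$. Apply (11) to the direction of a point drawn from $\widehat\mu$, with $M=0$ if that point is the origin. This gives $\mathbb E\widehat\mu(\mathcal C)\to0$.

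Outside $\mathcal C$ we have $\|x-tu\|^2\ge(1-\eta^2)t^2$ for all real $t$. Therefore
$$W_p(\widehat\mu,\mu_u)^p\ge(1-\eta^2)^{p/2}h^p\big(\mathbb E|Q|^p-t_k^p\,\widehat\mu(\mathcal C)\big).$$
As $\eta$ is arbitrary, the Bayes risk is at least $(1-o(1))\|Q\|_ph$.

For operator loss, $(\widehat\Sigma,u)$ and $(\widehat\Sigma,u')$ have the same law. The triangle inequality gives
$$2\,\mathbb E\|\widehat\Sigma-\Sigma_u\|_{\rm op}\ge\mathbb E\|\Sigma_u-\Sigma_{u'}\|_{\rm op}=h^2\,\mathbb E\sqrt{1-(u^\top u')^2}=(1-o(1))h^2 .$$
Letting $\tau\uparrow\tau_k$ proves the first two formulas of Theorem 2.1.

### 2.7 Frobenius covariance loss

The two terms of the Frobenius risk must be forced by one prior. We therefore apply a random linear map to the preceding family.

Fix $\eta\in(0,1/2)$ such that $\beta=1-2\eta$ satisfies $\beta^2>\lambda_-$. Give the symmetric matrices the Frobenius inner product; their dimension is $d'=d(d+1)/2$. Let $\varphi$ be the centered Gaussian density on this space with variance $c\eta^2/d$ in each coordinate. For a small absolute $c$, it gives mass at least $1/2$ to $\{\|A\|_{\rm op}\le\eta/2\}$.

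Let $\chi$ equal one on $[0,\eta/2]$, vanish beyond $\eta$, and be linear in between. Draw $A$ with density proportional to $\chi(\|A\|_{\rm op})^2\varphi(A)$, and set $B=(1-\eta)I+A$. Then $\beta I\preceq B\preceq I$. The operator norm is 1-Lipschitz, so the score of this prior has mean squared norm $O(dd')=O(d^3)=o(nd^2)$.

Independently of $B$, draw $u\sim\pi$ and $Y_1,\dots,Y_n\sim\mathsf P_u$. Observe $X_i=BY_i$. The parameters
$$\mu=\mathcal L(hQBu),\qquad\Sigma=B^2-h^2Buu^\top B$$
eventually lie in $\Theta_d$.

We may assume that $\widehat\Sigma$ is symmetric. Put $E=\widehat\Sigma-B^2$. The matrix $BEB$ is a function of the $Y_i$ and of independent randomness, and $\|BEB\|_F\le\|E\|_F$. So (11) gives $|u^\top BEBu|=o_P(1)\|E\|_F$. Expanding the square shows that, on events $\Omega$ of probability tending to one,
$$\|\widehat\Sigma-\Sigma\|_F^2\ge(1-o(1))\big(\|E\|_F^2+\beta^4h^4\big).\tag{14}$$

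We bound $\|E\|_F$ in harmonic mean, by a variant of the van Trees argument [18]. Let $p_u$ be the Lebesgue density of $\mathsf P_u$. Then
$$g(y):=-\nabla\log p_u(y)=\Sigma_u^{-1}\big(y-h\,\mathbb E[Q\mid Y=y]\,u\big),\qquad\|g(y)\|\le\frac{\|y\|+Ch}{1-h^2}.$$
Given $u$, the score of one observation with respect to $B$ is the symmetric part of $B^{-1}(g(Y)Y^\top-I)$. It is conditionally centered, and its mean squared norm is at most $(1+o(1))d^2/\beta^2$. Hence the score $\mathcal S$ in $B$ of the joint density of $(B,X_1,\dots,X_n)$, given $u$, satisfies
$$\mathbb E\|\mathcal S\|_F^2\le(1+o(1))\,nd^2/\beta^2.$$

Clip the eigenvalues of $\widehat\Sigma$ to $[\beta^2,1]$, and let $\widehat B$ be the positive square root of the result. Clipping is a projection onto a convex set containing $B^2$, so
$$\|E\|_F\ge\|\widehat B^2-B^2\|_F\ge2\beta\|\widehat B-B\|_F .$$
The last step follows by pairing $\widehat B^2-B^2$ with $\widehat B-B$.

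For fixed data, the vector field $B\mapsto(B-\widehat B)/\|B-\widehat B\|_F$ has norm one and divergence $(d'-1)/\|B-\widehat B\|_F$. The joint density is Lipschitz and compactly supported in $B$. Integration by parts gives $(d'-1)\,\mathbb E\|B-\widehat B\|_F^{-1}\le\mathbb E\|\mathcal S\|_F$. Consequently
$$\mathbb E\|E\|_F^{-1}\le(1+o(1))\frac{\sqrt n}{\beta^2d}.$$

The function $z\mapsto(z^{-2}+\beta^4h^4)^{1/2}$ is convex and decreasing. Apply Jensen's inequality to (14), conditionally on $\Omega$:
$$\mathbb E\|\widehat\Sigma-\Sigma\|_F\ge(1-o(1))\,\beta^2\big(d^2/n+h^4\big)^{1/2}.$$
Let $\eta\downarrow0$ and $\tau\uparrow\tau_k$. The proof of Theorem 2.1 is complete.

### 2.8 Incompatibility of the two covariance losses

Use the prior of Section 2.6, and let $\widehat\Sigma$ satisfy the hypothesis of Theorem 2.2. Symmetrizing increases neither loss, so assume that $E=I-\widehat\Sigma$ is symmetric. The hypothesis gives $\mathbb E\|E\|_F=o(\sqrt d\,h^2)$.

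Fix $\eta>0$, and let $\Pi'$ project onto the eigenvectors of $E$ with eigenvalue above $\eta h^2$. Its rank is at most $\|E\|_F^2/(\eta h^2)^2$. So for some deterministic $d_0=o(d)$, the rank is at most $d_0$ with probability tending to one.

On that event choose, from the data, a $1/2$-net of the unit sphere of the range of $\Pi'$ with at most $5^{d_0}$ points. Let $J$ index the net point $x_J$ having the largest inner product with $u$. Off that event, or if $\Pi'=0$, put $J=0$ and $x_J=0$. On the event we have $x_J^\top u\ge\|\Pi'u\|/2$. Since $J$ has $e^{o(d)}$ values, (11) gives $\|\Pi'u\|=o_P(1)$.

Write $\ell=\|E-h^2uu^\top\|_{\rm op}$ for the loss. Then $\|E\|_{\rm op}\le\ell+h^2$, and
$$\ell\ge h^2-u^\top Eu\ge(1-\eta)h^2-(\ell+h^2)\|\Pi'u\|^2 .$$
Thus $\ell\ge(1-\eta-o_P(1))h^2$. Letting $\eta\downarrow0$ and $\tau\uparrow\tau_k$ proves Theorem 2.2.

## 3 Faster rates away from the Gauss–Hermite weights

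The least favorable laws of Section 2 all have the weights of $Q$. Removing a neighborhood of that one weight vector changes the power of the dimension in the minimax rate.

### 3.1 Result

Let $\omega(\mu)\in\mathbb R^k$ list the weights of $\mu$ in decreasing order, padded with zeros. Let $\omega_0$ be the smallest weight of $Q$. For fixed $0<\eta<\omega_0$, let $\Theta_d^\eta$ consist of the pairs in $\Theta_d$ with $\|\omega(\mu)-\omega(Q)\|_\infty\ge\eta$.

**Theorem 3.1.** *For $1\le p\le2k-2$, uniformly over $n\ge d\ge1$,*
$$\inf_{\widehat\mu}\sup_{\Theta_d^\eta}\mathbb EW_p(\widehat\mu,\mu)\asymp(d/n)^{1/(4k-2)}+n^{-1/(4k)}.$$
*For any fixed $\alpha$ and $n\ge1/\alpha$, the estimator of Section 2.4 attains this rate without knowing $\eta$.*

For two components, Verzelen and Arias-Castro [19] found the corresponding difference between balanced and unbalanced mixtures in testing. The lower bounds below adapt the quadrature constructions of [1, 4].

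### 3.2 Upper bound

In the notation of Section 2.3, we have $\sigma^{N-1}\le C\delta$ whenever the true pair lies in $\Theta_d^\eta$. Otherwise Lemma 2.6(c) would give a sequence in this class whose weights converge to those of $Q$.

By (4) with $g=1$,
$$\mathbb EY^{N-2}\le C(\sigma^{N-2}+\delta)\le C\delta^{(N-2)/(N-1)}.$$
The vector $(I-\Pi)\bar U$ lies in a subspace of dimension at most $k$ that is orthogonal to the pilot's atoms. Sum the last bound over an orthonormal basis of this subspace, and add the mean bound in (9). This gives $W_p(\mu,\Pi_\#\mu)\le C\delta^{1/(N-1)}$.

By Jensen's inequality and (8), the risk is at most $Cr^{1/(N-1)}+Cn^{-1/(2N)}$. For $n<1/\alpha$ a constant estimator suffices.

### 3.3 Lower bounds

For real $t$, the zeros of $\mathrm{He}_k-t\,\mathrm{He}_{k-1}$ carry the classical Gauss–Radau rule. It has positive weights and matches $N(0,1)$ through degree $2k-2$. Its nodes sum to $t$ and its second moment is one, so one weight is at most $k^2/t^2$. Fix $t$ large enough that this weight is below $\omega_0-\eta$, and let $Q'$ have the resulting law.

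The pairs $(\mathcal L(hQ'u),I-h^2uu^\top)$ lie in $\Theta_d^\eta$ for small $h$. By Mehler's formula their chi-square divergence from $\gamma$ is $O(h^{4k-2})$. For large $d$ there are $e^{cd}$ directions with pairwise inner products at most $1/2$ in absolute value. The corresponding mixing laws are at $W_1$ distance at least $h\,\mathbb E|Q'|/2$ from one another. Fano's inequality with $h=c'(d/n)^{1/(4k-2)}$ gives the first term. For bounded $d$ that term is dominated by the second.

For the second term, let $Q''$ have the $k$-point Gaussian quadrature law of $\mathcal L(Q')*N(0,s)$. As $s\downarrow0$ its nodes and weights converge to those of $Q'$. Fix $s>0$ so small that $Q''$ also has a weight below $\omega_0-\eta$. For a fixed unit vector $u$, compare
$$(\mathcal L(hQ'u),\,I)\qquad\text{and}\qquad(\mathcal L(hQ''u),\,I-sh^2uu^\top).$$

The Hermite moments of the two observation laws along $u$ have generating functions $\mathbb Ee^{zhQ'}$ and $e^{-sh^2z^2/2}\,\mathbb Ee^{zhQ''}$. These agree through degree $2k-1$, and their degree-$j$ coefficients are proportional to $h^j$. Comparison with a fixed small $h$, through Parseval's identity, shows that the two density ratios differ by $O(h^{2k})$ in $L^2(\gamma)$.

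The first ratio is at least $e^{-h^2/2}$ by Jensen's inequality, so the chi-square divergence is $O(h^{4k})$. The variances of $Q'$ and $Q''$ differ, so the two mixing laws are at $W_1$ distance $ch$ for some $c>0$. The two-point bound with $h=c'n^{-1/(4k)}$ completes the proof of Theorem 3.1.
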